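# VC Theory for Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport costs are routinely estimated by solving an assignment problem between two samples. Existing guarantees for this plug-in estimator rely on smoothness or covering numbers of the ground cost, and lower bounds are available only for special costs. This paper determines, for every bounded cost function, whether the transport cost can be estimated uniformly over all distributions, and at what rate up to logarithmic factors. The answer is a scale-sensitive dimension: the size of the largest matching that beats every reassignment by a margin $\gamma$ per reassigned point. Estimation is possible if and only if this dimension is finite at every scale. When it is not, we compute the limiting minimax error exactly. We also prove that the plug-in estimator is minimax optimal up to a factor $O(\log^{5/2} n)$ for every bounded cost. Finally, we compute the dimension for powers of non-smooth $\ell_r$ norms and obtain faster rates than Hölder regularity provides. For the squared $\ell_1$ distance in dimension $d\ge3$, the plug-in error is $\Theta(n^{-2/(2d-1)})$, improving on $O(n^{-1/d})$.

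## 1. Introduction

Optimal transport is a standard way to compare distributions in machine learning, with uses in generative modeling, domain adaptation, and adversarial robustness. The user chooses a ground cost suited to the application, and must then estimate the resulting transport cost from data. For powers of the Euclidean distance, the number of samples needed is well understood (Dudley 1969, Fournier and Guillin 2015, Chizat et al. 2020, Manole and Niles-Weed 2024).

For a general cost, the standard approach is to cover the class of dual potentials in the supremum norm (Hundrieser et al. 2022). This gives a sufficient condition and an upper bound. It leaves open which costs allow estimation at all, which property of the cost determines the rate, and whether some cost admits an estimator that is polynomially faster than the plug-in. For binary classification, the analogous questions are answered by the Vapnik–Chervonenkis (VC) dimension. We answer them for optimal transport.

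The problem has the following ingredients:

- $c:\mathcal X\times\mathcal Y\to[0,1]$ is a known cost, which need not be continuous;
- $T(\mu,\nu)\triangleq\inf_\pi\int c\,d\pi$ is the transport cost, where $\pi$ ranges over couplings of $\mu$ and $\nu$;
- we observe two independent IID samples of size $n$, from unknown distributions $\mu$ and $\nu$;
- the Plug-in Error $\mathrm{PE}_n$ is the worst-case expected absolute error of the transport cost between the two empirical measures;
- the Minimax Error $\mathrm{ME}_n$ is the smallest worst-case expected absolute error of any estimator.

Call a family of pairs $(x_1,y_1),\dots,(x_k,y_k)$ *$\gamma$-rigid* if every reassignment of the $y$'s to the $x$'s raises the total cost by at least $\gamma$ per reassigned point. Let $\gamma_k$ be the supremum of the margins achieved by families of size $k\ge2$, and set $\gamma_1=1$.

### 1.1. Theoretical Results: One Dimension for Every Cost

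Write $\gamma_\infty\triangleq\lim_k\gamma_k$ and $\Gamma_n\triangleq\max_{k\le n}\gamma_k\sqrt{k/n}$. With the range of $c$ normalized to one, we prove the following.

1. **Characterization.** $\mathrm{PE}_n\to\gamma_\infty$ and $\mathrm{ME}_n\to\gamma_\infty/2$. Thus, a uniformly consistent estimator exists if and only if $\gamma_k\to0$.
2. **Rates.** For every cost and every $n\ge2$, with absolute constants,
$$
\frac{\Gamma_n}{\log^{3/2}n}\ \lesssim\ \mathrm{ME}_n\ \le\ \mathrm{PE}_n\ \lesssim\ \Gamma_n\log n .
$$
3. **Powers of norms.** For $c(x,y)=\|x-y\|_r^p$ on $[0,1]^d$ with $1\le r<2$, the margins $\gamma_k$ decay with exponent $1/D$, where $D=\max\{d/p,\ (d-1)/r+1/2\}$. The case $r=\infty$ has the same exponent as $r=1$.

### 1.2. Implications

First, no bounded cost allows a polynomial improvement over the plug-in estimator in the worst case. Debiasing can gain only logarithmic factors unless the distributions are restricted.

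Second, regularity of the cost is not an accurate measure of statistical difficulty. Every cost that is monotone in one real argument has the parametric rate, however discontinuous it is. The squared $\ell_1$ distance is no smoother than the $\ell_1$ distance, yet its transport cost is polynomially easier to estimate when $d\ge3$.

## 2. Literature Review

### 2.1. Comparison with Existing Bounds

The closest work is Hundrieser et al. (2022). For bounded continuous costs whose potentials have supremum-norm entropy $O(\varepsilon^{-D})$, their Theorem 2.2 bounds the plug-in error by $n^{-1/2}$, $n^{-1/2}\log n$, or $n^{-1/D}$, according as $D<2$, $D=2$, or $D>2$. They show that the entropy may be computed on either of the two spaces, a principle they call lower complexity adaptation. For $\alpha$-Hölder costs on $[0,1]^d$ with $\alpha\le2$, this method gives $D=d/\alpha$; see also Manole and Niles-Weed (2024). Our dimension recovers these rates, and can be finite when the entropy is infinite.

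Minimax lower bounds were established by Liang (2019) and Niles-Weed and Rigollet (2022) for Wasserstein distances, by Manole and Niles-Weed (2024) for a family of translation-invariant convex costs, and by Kato and Wang (2026) for Wasserstein distances under vanishing separation. These arguments use the geometry of the particular cost. To our knowledge, neither a necessary and sufficient condition nor a near-matching lower bound was known for general costs. Table 1 summarizes the comparison.

**Table 1. Distribution-free guarantees for estimating transport costs**

| Setting | Entropy method | This paper |
|---|---|---|
| Uniform consistency | Sufficient condition | If and only if $\gamma_k\to0$ |
| Minimax error, general cost | Upper bound only | Within $O(\log^{5/2}n)$ of plug-in |
| Squared $\ell_1$ or $\ell_\infty$ cost, $d\ge3$ | $O(n^{-1/d})$ | $\mathrm{PE}_n=\Theta(n^{-2/(2d-1)})$ |
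| Squared $\ell_1$ or $\ell_\infty$ cost, $d=2$ | $O(n^{-1/2}\log n)$ | $\mathrm{PE}_n=\Theta(n^{-1/2})$ |

### 2.2. Further Related Work

**Scale-sensitive dimensions:** The fat-shattering dimension (Kearns and Schapire 1994) characterizes uniform convergence for real-valued classes (Alon et al. 1997). A failure of uniform convergence does not by itself prevent estimating an optimal value, so our lower bounds need a separate argument. Xie et al. (2024, Theorem 4) bound the fat-shattering dimension of a max-plus class of inventory levels by examining only singleton patterns and sorting the resulting maximizers. We use their singleton step in Lemma 3 and their sorting step in Corollary 3. As $\gamma\downarrow0$, our dimension becomes the tropical rank of the cost matrix (Develin et al. 2005).

**Estimation of non-smooth functionals:** Our minimax bound uses priors with matching moments (Lepski et al. 1999, Valiant and Valiant 2011, Jiao et al. 2018), built from Chebyshev polynomials as in Wu and Yang (2019). Niles-Weed and Rigollet (2022) applied such priors to transport through a comparison with total variation. The additional difficulty for a general cost is that moving mass can be cheap in one direction and expensive in the other.

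## 3. Model and Preliminaries

Let $\mathcal X,\mathcal Y$ be Polish spaces and let $c$ be bounded, Borel, and non-constant. We normalize $\inf c=0$ and $\sup c=1$. Let $[k]\triangleq\{1,\dots,k\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants unless stated otherwise.

### 3.1. Plug-in Error and Minimax Error

Given samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$, the plug-in estimator is $\hat T_n\triangleq\min_\sigma\frac1n\sum_ic(X_i,Y_{\sigma(i)})$, where $\sigma$ ranges over permutations. Define
$$
\mathrm{PE}_n\triangleq\sup_{\mu,\nu}\mathbb E|\hat T_n-T(\mu,\nu)|,\qquad
\mathrm{ME}_n\triangleq\inf_{\tilde T}\sup_{\mu,\nu}\mathbb E|\tilde T-T(\mu,\nu)|,
$$
where $\tilde T$ ranges over possibly randomized estimators. The plug-in error is governed by its bias $B_n(\mu,\nu)\triangleq\mathbb E\hat T_n-T(\mu,\nu)$.

**Lemma 1.** *$B_n(\mu,\nu)\ge0$ and $\operatorname{Var}(\hat T_n)\le1/n$. Moreover, $\mathrm{ME}_n\gtrsim n^{-1/2}$.*

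*Proof.* The expectation of an optimal empirical coupling is a coupling of $\mu$ and $\nu$, so $B_n\ge0$. Changing one observation changes $\hat T_n$ by at most $1/n$, so the Efron–Stein inequality gives the variance bound. Finally, some row or column of $c$ has two entries differing by at least $1/4$. Take a Bernoulli law on the corresponding two points and a point mass on the other side. Then $T$ is an affine function of the Bernoulli mean with slope at least $1/4$ in absolute value. The minimax error for a Bernoulli mean is of order $n^{-1/2}$. $\square$

### 3.2. Matching Dimension

**Definition 1 (Matching dimension).** For $\gamma\ge0$, a family $(x_i,y_i)_{i\in[k]}$ is $\gamma$-rigid if every permutation $\sigma$ of $[k]$ satisfies
$$
\sum_{i=1}^k\big(c(x_i,y_{\sigma(i)})-c(x_i,y_i)\big)\ \ge\ \gamma\,|\{i:\sigma(i)\ne i\}|.
$$
The matching dimension $m(\gamma)$ is the supremum of the sizes of $\gamma$-rigid families. For $k\ge2$, let $\gamma_k\triangleq\sup\{\gamma\ge0:m(\gamma)\ge k\}$, and let $\gamma_1\triangleq1$.

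Rigidity at $\gamma=0$ is cyclical monotonicity. Subfamilies of rigid families are rigid, so $1=\gamma_1\ge\gamma_2\ge\cdots\ge0$. If $\gamma>0$, transpositions show that the $x_i$ are distinct, and so are the $y_i$.

**Lemma 2.** *A family is $\gamma$-rigid if and only if there are numbers $\phi_i,\psi_j$ whose slacks $s_{ij}\triangleq c(x_i,y_j)-\phi_i-\psi_j$ satisfy $s_{ii}=0$ and $s_{ij}\ge\gamma$ for $i\ne j$. In that case, $\phi_i+\psi_j\in[-2,1]$ for all $i,j$.*

*Proof.* Sufficiency follows by summing slacks along a permutation. For necessity, the arc weights $w_{ij}=c(x_i,y_j)-c(x_i,y_i)-\gamma$, $i\ne j$, have no negative cycle. Shortest-path distances therefore give $\psi$ with $\psi_j-\psi_i\le w_{ij}$, and we set $\phi_i=c(x_i,y_i)-\psi_i$. The last claim follows from $0\le s_{ij}\le s_{ij}+s_{ji}\le2$. $\square$

Consequently, measures $\mu=\sum_i\mu_i\delta_{x_i}$ and $\nu=\sum_i\nu_i\delta_{y_i}$ of equal total mass on a $\gamma$-rigid family satisfy
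$$
T(\mu,\nu)=\sum_i(\phi_i\mu_i+\psi_i\nu_i)+S(\mu,\nu),\qquad S(\mu,\nu)\ge\gamma\sum_i[\nu_i-\mu_i]^+. \tag{1}
$$
Here $S$ is the transport cost for the slack matrix. It vanishes when $\mu_i=\nu_i$ for all $i$.

### 3.3. Fat-Shattering Dimension and Rademacher Complexity

**Definition 2 (Fat-shattering dimension).** A function class $\mathcal F$ $t$-shatters $y_1,\dots,y_k$ if there are witnesses $\tau_1,\dots,\tau_k$ with the following property. For every $A\subseteq[k]$, some $g\in\mathcal F$ has $g(y_i)\le\tau_i$ for $i\in A$ and $g(y_i)\ge\tau_i+t$ for $i\notin A$. The supremum of such $k$ is $\mathrm{fat}_t(\mathcal F)$.

The next result combines Dudley's entropy bound with Theorem 1.2 of Rudelson and Vershynin (2006).

**Proposition 1.** *For any bounded class $\mathcal F$ of functions on $[n]$ and independent uniform signs $\varepsilon_i$,*
$$
\mathbb E\sup_{g\in\mathcal F}\frac1n\sum_{i=1}^n\varepsilon_ig(i)\ \lesssim\ \frac1{\sqrt n}\int_0^\infty\sqrt{\mathrm{fat}_t(\mathcal F)}\,dt .
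$$

## 4. Theoretical Results

Section 4.1 characterizes the costs that allow estimation. Sections 4.2 and 4.3 give finite-sample bounds for the plug-in estimator and for arbitrary estimators. Section 4.4 computes the matching dimension of specific costs.

### 4.1. Which Transport Costs Can Be Estimated

**Theorem 1 (Proved in Section EC.1).** *For every $n$, $\mathrm{PE}_n\ge\gamma_\infty$ and $\mathrm{ME}_n\ge\gamma_\infty/2$. Moreover,*
$$
\lim_{n\to\infty}\mathrm{PE}_n=\gamma_\infty,\qquad\lim_{n\to\infty}\mathrm{ME}_n=\gamma_\infty/2 .
$$
*In particular, the following are equivalent: some estimator is uniformly consistent; the plug-in estimator is uniformly consistent; $m(\gamma)<\infty$ for all $\gamma>0$.*

The upper bound uses Ramsey's theorem to split a sample from a coupling into blocks on which the cost matrix has essentially three values: on, above, and below the diagonal. One of the two off-diagonal values exceeds the diagonal value by at most about $\gamma_k$, since otherwise the block would be too rigid. Almost all points can be matched using that triangle of the matrix.

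**Remark 1.** The optimal adversarial error in balanced binary classification, under Euclidean perturbations of radius $\epsilon$, is $(1-T)/2$ for the cost $\mathbb I\{\|x-y\|_2>2\epsilon\}$ (Bhagoji et al. 2019). On $[0,1]^2$ with $2\epsilon\le1$, the pairs $x_i=(t_i,0)$, $y_i=(t_i,2\epsilon)$ with distinct $t_i$ are $1$-rigid. Hence $\mathrm{ME}_n=1/2$ for every $n$, and no estimator beats a constant guess in the worst case.

### 4.2. The Plug-in Estimator

Let $\mathcal G$ be the class of potentials $g(y)=\min_{x\in F}\{c(x,y)-f(x)\}$, where $F\subseteq\mathcal X$ is finite and non-empty and $f:F\to\mathbb R$. The following identity links matchings to learning theory.

**Lemma 3.** *For every $t>0$, $\mathrm{fat}_t(\mathcal G)=m(t)$.*

*Proof.* Suppose $y_1,\dots,y_k$ are $t$-shattered with witnesses $\tau_i$. For each $i$, take the potential for the singleton pattern $A=\{i\}$. Let $x_i$ attain its defining minimum at $y_i$, and let $f_i$ be the corresponding value of $f$. Then
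$$
c(x_i,y_i)-f_i\le\tau_i,\qquad c(x_i,y_j)-f_i\ge\tau_j+t\quad\forall j\ne i .
$$
Hence $c(x_i,y_j)-c(x_i,y_i)\ge\tau_j-\tau_i+t$. The witnesses cancel along any permutation, so the family $(x_i,y_i)_i$ is $t$-rigid.

Conversely, take a $t$-rigid family and the numbers from Lemma 2. For $A\neq\emptyset$, the potential $\min_{i\in A}\{c(x_i,\cdot)-\phi_i\}$ equals $\psi_j$ at $y_j$ if $j\in A$, and is at least $\psi_j+t$ otherwise. For $A=\emptyset$, add $t$ to the potential for $A=[k]$. $\square$

Rigidity is symmetric in $x$ and $y$. The potentials on $\mathcal X$ and on $\mathcal Y$ therefore have the same fat-shattering dimension at every scale, which is a combinatorial form of lower complexity adaptation.

**Theorem 2 (Proved in Section EC.2).** *For every cost and every $n$,*
$$
\Gamma_n\ \lesssim\ \mathrm{PE}_n\ \lesssim\ \frac1{\sqrt n}\sum_{k=1}^n\frac{\gamma_k}{\sqrt k}\ \le\ (1+\log n)\,\Gamma_n .
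$$

### 4.3. Arbitrary Estimators: Lower Bound

Let $L\triangleq\lceil\log_2(4n)\rceil$.

**Theorem 3 (Proved in Section EC.3).** *There is an absolute constant $C_0$ such that, for every cost and all integers $n,k$ with $k\le nL$ and $k\gamma_{3k}^2\ge C_0L^2$,*
$$
\mathrm{ME}_n\ \gtrsim\ \frac{\gamma_{3k}^2}{\gamma_k}\left(\frac{k}{nL}+\sqrt{\frac{k}{nL^3}}\right).
$$

By (1), the slack cost on a rigid family is at least $\gamma$ times a total variation distance. There is no comparable upper bound, because individual slacks may be of order one. However, a rigid family of size $3k$ must contain $k$ disjoint arcs $i\to j$ with slack at most $\gamma_k$. The reverse arcs may be expensive, so we use an asymmetric pair of priors. The first moves very little mass, and only in the cheap direction. The second moves much more mass in the reverse direction, where (1) supplies the needed lower bound. The two priors have the same first $L$ moments, so the data cannot distinguish them.

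**Corollary 1.** *For every cost and every $n\ge2$, $\mathrm{ME}_n\gtrsim\Gamma_n/\log^{3/2}n$. Hence $\mathrm{PE}_n\lesssim\mathrm{ME}_n\log^{5/2}n$.*

*Proof.* We may assume $C_0\ge3$. Let $j\le n$ maximize $\gamma_j\sqrt j$. If $j\gamma_j^2\le4C_0L^2$, then $\Gamma_n\lesssim L/\sqrt n$ and Lemma 1 suffices. Otherwise $j\ge12$, so $k=\lfloor j/3\rfloor\ge j/4$. We have $\gamma_{3k}\ge\gamma_j$, and $\gamma_k\le2\gamma_j$ by the choice of $j$. Theorem 3 gives $\mathrm{ME}_n\gtrsim\gamma_j\sqrt{j/(nL^3)}$. The second claim follows from Theorem 2. $\square$

Combining Lemma 1, Theorem 2, and Theorem 3 with $k=nL$ gives sharper statements under polynomial decay.

**Corollary 2.** *Suppose $\gamma_k\asymp k^{-1/D}$. The following hold for large $n$, with constants depending on the cost.*

- *If $D<2$, then $\mathrm{ME}_n\asymp\mathrm{PE}_n\asymp n^{-1/2}$.*
- *If $D=2$, then $n^{-1/2}\lesssim\mathrm{ME}_n\le\mathrm{PE}_n\lesssim n^{-1/2}\log n$.*
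- *If $D>2$, then $\mathrm{PE}_n\asymp n^{-1/D}$ and $\mathrm{ME}_n\gtrsim(n\log n)^{-1/D}$.*

**Remark 2.** We do not claim that the logarithmic exponents are optimal, but neither logarithmic gap can be removed altogether. For the discrete metric on $n$ points, $\Gamma_n=1$ while $\mathrm{ME}_n\asymp(\log n)^{-1/2}$ (Jiao et al. 2018). For the Euclidean distance on the square, $\Gamma_n\asymp n^{-1/2}$ while $\mathrm{PE}_n\gtrsim\sqrt{\log n/n}$ (Ajtai et al. 1984).

### 4.4. Monotone Costs and Powers of Norms

**Corollary 3.** *If $\mathcal Y\subseteq\mathbb R$ and $c(x,\cdot)$ is non-decreasing for every $x$, then $\gamma_k\le1/k$ and $\mathrm{ME}_n\asymp\mathrm{PE}_n\asymp n^{-1/2}$.*

*Proof.* Sort a rigid family so that $y_1\le\cdots\le y_k$. Assigning $x_{i+1}$ to $y_i$ and $x_1$ to $y_k$ moves all $k$ points and raises the cost by at most one. Apply Theorem 2 and Lemma 1. $\square$

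This includes $c(x,y)=\mathbb I\{x<y\}$, whose potentials have infinite supremum-norm entropy.

For $B\subseteq\mathcal X\times\mathcal Y$, let $m(\gamma;B)$ be the supremum of the sizes of $\gamma$-rigid families contained in $B$. It is subadditive in $B$. We may therefore use a different notion of smoothness on each part of $\mathcal X\times\mathcal Y$.

**Lemma 4 (Proved in Section EC.4).** *Let $B\subseteq[-1,1]^d\times\mathcal Y$, $\alpha_1,\dots,\alpha_d\in(0,2]$, and $\Lambda\ge1$. Let $c$ be any real-valued cost. Suppose each $(x,y)\in B$ has a vector $g\in[-\Lambda,\Lambda]^d$ such that*
$$
c(x',y)\le c(x,y)+\langle g,x'-x\rangle+\Lambda\sum_{j=1}^d|x'_j-x_j|^{\alpha_j}\qquad\forall(x',y')\in B .
$$
*Then $m(\gamma;B)\le C\gamma^{-\sum_j1/\alpha_j}$ for $\gamma\in(0,1]$, where $C$ depends only on $d,\Lambda,\alpha$.*

Taking all $\alpha_j$ equal recovers the Lipschitz, Hölder, and semi-concave rates discussed in Section 2.1. Unequal exponents give new rates.

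**Theorem 4 (Proved in Section EC.5).** *Let $d\ge2$, $p\ge1$, and $r\in[1,2)\cup\{\infty\}$. Let $c$ be the normalization of $\|x-y\|_r^p$ on $[0,1]^d\times[0,1]^d$. Set $\bar r=r$ if $r<2$ and $\bar r=1$ if $r=\infty$, and define*
$$
D_0\triangleq\frac{d-1}{\bar r}+\frac12,\qquad D\triangleq\max\left\{\frac dp,\ D_0\right\}.
$$
*If $d/p\ne D_0$, then $m(\gamma)\asymp\gamma^{-D}$ for $\gamma\in(0,1]$, so Corollary 2 applies with this $D$. If $d/p=D_0$, then $\gamma^{-D}\lesssim m(\gamma)\lesssim\gamma^{-D}\log(2/\gamma)$. The constants depend on $d,p,r$.*

Hölder regularity gives the exponent $d/\min\{p,\bar r\}$, which is strictly larger than $D$ whenever $p>\bar r$. The gain arises because, at every pair with $x\ne y$, the cost is smooth in at least one direction. That direction varies with the pair.

# Electronic Companion: Missing Proofs

## EC.1. Proof of Theorem 1

**Upper bounds.** Fix $k\ge3$, $\eta>0$, and a coupling $\pi$ of $\mu$ and $\nu$. Draw $2n$ IID pairs $(x_i,y_i)$ from $\pi$, and write $c_{ij}=c(x_i,y_j)$. Let $I$ be an independent, uniformly random $n$-subset of $[2n]$. Then $(x_i)_{i\in I}$ and $(y_j)_{j\notin I}$ are independent IID samples from $\mu$ and $\nu$.

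Color each pair of indices $i<j$ by the values of $c_{ii},c_{jj},c_{ij},c_{ji}$, rounded down to multiples of $\eta$. Applying Ramsey's theorem repeatedly, partition $[2n]$ into monochromatic blocks of size $k$ and a remainder of size at most $R(k,\eta)$. The partition does not depend on $I$.

Within a block, the rounded costs take a single value $\alpha$ on the diagonal, a single value above it, and a single value below it. Let $\beta$ be the smaller of the last two. If $\beta-\alpha-\eta>0$, the block is rigid with this margin. In any case, $\beta\le\alpha+\eta+\gamma_k$. After possibly reversing the order of the block,
$$
c_{ij}\le c_{ii}+\gamma_k+2\eta\qquad\text{whenever $i$ precedes $j$.}
$$

Scan each block in this order. Match each $j\notin I$ to an earlier unmatched $i\in I$, if one exists. Label indices in $I$ by $+1$ and the others by $-1$. The number of indices of $I$ left unmatched in the block is at most twice the largest absolute partial sum of its labels. As $n\to\infty$, these $k$ labels converge in law to independent uniform signs. By Doob's inequality, the expected number left unmatched is at most $4\sqrt k+o(1)$.

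There are at most $2n/k$ blocks. Match all remaining points arbitrarily, at cost at most one each. This gives
$$
\mathbb E\hat T_n\le\int c\,d\pi+\gamma_k+2\eta+\frac8{\sqrt k}+o(1),
$$
where the $o(1)$ term depends only on $n,k,\eta$. Take the infimum over $\pi$, and then let $n\to\infty$, $k\to\infty$, and $\eta\to0$. We obtain $\limsup_n\sup_{\mu,\nu}B_n\le\gamma_\infty$.

By Lemma 1, $\limsup_n\mathrm{PE}_n\le\gamma_\infty$. Since $B_n\ge0$, the estimator $\hat T_n-\gamma_\infty/2$ has worst-case error at most $\gamma_\infty/2+o(1)$.

**Lower bounds.** Fix $n$ and $0<\gamma<\gamma_\infty$. Take a $\gamma$-rigid family of size $2k$ and a uniformly random $k$-subset $A$ of its indices. Let $\mu$ be uniform on $\{x_i:i\in A\}$. Let $\nu$ be uniform on $\{y_i:i\in A\}$ under hypothesis $H_0$, and on $\{y_i:i\notin A\}$ under $H_1$. We let $k\to\infty$.

Under either hypothesis, the $2n$ observed indices are distinct with probability $1-o(1)$. Under $H_0$, the population slack cost is zero and the linear term in (1) is estimated without bias. Hence the plug-in bias is at least $\gamma-o(1)$, and $\mathrm{PE}_n\ge\gamma$.

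Conditional on being distinct, the observed indices have the same law under both hypotheses, after averaging over $A$. The two data laws are therefore at total variation distance $o(1)$. By Lemma 2, $\phi$ and $\psi$ each have range at most three. Thus the linear term in (1) is within $o(1)$ in $L^1$ of $t\triangleq\frac1{2k}\sum_i(\phi_i+\psi_i)$ under both hypotheses. The slack cost is zero under $H_0$ and at least $\gamma$ under $H_1$.

Given any estimator, let $T'$ be its projection onto $[t,t+\gamma]$. The estimator's two Bayes risks sum to at least
$$
\mathbb E_0[T'-t]+\mathbb E_1[t+\gamma-T']-o(1)=\gamma-o(1).
$$
Hence $\mathrm{ME}_n\ge\gamma/2$. Letting $\gamma\uparrow\gamma_\infty$ finishes the proof. $\square$

## EC.2. Proof of Theorem 2

**Upper bound.** Fix a coupling $\pi$ of $\mu$ and $\nu$. Let $(X_i,Y_i')$ and $(X_i',Y_i)$, $i\in[n]$, be $2n$ independent draws from $\pi$. The observed samples are $(X_i)_i$ and $(Y_i)_i$. Let $\mathcal G_0\subseteq\mathcal G$ consist of the potentials with $F\subseteq\{X_i,X_i':i\in[n]\}$ and $\max_Ff=0$. These potentials take values in $[0,1]$.

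By linear programming duality, $\hat T_n=\frac1n\sum_i(f(X_i)+g(Y_i))$ for some $f$ on $F=\{X_i:i\in[n]\}$ and its potential $g\in\mathcal G_0$. Since $f(X_i)+g(Y_i')\le c(X_i,Y_i')$,
$$
\hat T_n\le\frac1n\sum_ic(X_i,Y_i')+\sup_{g\in\mathcal G_0}\frac1n\sum_i\big(g(Y_i)-g(Y_i')\big).
$$
The supremum is a continuous function of finitely many cost entries, and hence is measurable. Exchanging the two draws with index $i$ preserves both the joint law and $\mathcal G_0$. We may therefore insert independent signs $\varepsilon_i$ in the last sum without changing the expectation of the supremum.

Condition on the points, and apply Proposition 1 to the restrictions of $\mathcal G_0$ to $(Y_i)_i$ and to $(Y'_i)_i$. Each restriction has fat-shattering dimension at most $|\{k\le n:\gamma_k\ge t\}|$ at scale $t$. This follows from Lemma 3 for $k\ge2$, and from the range $[0,1]$ for $k=1$. Moreover,
$$
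\int_0^\infty\sqrt{|\{k\le n:\gamma_k\ge t\}|}\,dt=\sum_{k=1}^n\gamma_k\big(\sqrt k-\sqrt{k-1}\big)\le\sum_{k=1}^n\frac{\gamma_k}{\sqrt k}.
$$
Taking the infimum over $\pi$ bounds $B_n$. By Lemma 1, the absolute error exceeds the bias by at most $n^{-1/2}$, which is absorbed by the term $k=1$. The last inequality in the theorem follows from $\gamma_k\le\Gamma_n\sqrt{n/k}$.

**Lower bound.** The term $k=1$ of $\Gamma_n$ is covered by Lemma 1. For $2\le k\le n$ and $0<\gamma<\gamma_k$, let $\mu$ and $\nu$ be uniform on the two sides of a $\gamma$-rigid family of size $k$. Denote the empirical weights by $\hat\mu_i,\hat\nu_i$. By (1) and Jensen's inequality,
$$
B_n\ge\frac\gamma2\sum_i\mathbb E|\hat\nu_i-\hat\mu_i|\ge\frac{\gamma k}{2n}\,\mathbb E\left|\mathrm{Bin}(n,1/k)-\frac nk\right|\ge\frac\gamma4\sqrt{\frac kn}.
$$
The last step uses $\mathbb E|\mathrm{Bin}(n,q)-nq|\ge\sqrt{nq(1-q)/2}$ for $q\in[1/n,1-1/n]$ (Berend and Kontorovich 2013, Theorem 1). $\square$

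## EC.3. Proof of Theorem 3

We first construct the one-dimensional priors.

**Lemma 5.** *Let $L\ge2$, $\epsilon\in(0,1]$, and $a=\epsilon/(16L^2)$. There are random variables $U\in[0,1]$ and $V\in[-a,1]$ with the same first $L$ moments such that $\mathbb P(V=-a)=1/3$ and $\mathbb EU\le a\epsilon/6$.*

*Proof.* Let $Q(t)=\mathsf T_L\big(\frac{1+a-2t}{1-a}\big)$, where $\mathsf T_L$ is the Chebyshev polynomial. There are nodes $a=t_0<\cdots<t_L=1$ with $Q(t_l)=(-1)^l$. Let $w_l$ be the value at $-a$ of the $l$-th Lagrange basis polynomial for these nodes. Then $P(-a)=\sum_lw_lP(t_l)$ for every polynomial $P$ of degree at most $L$, and $w_l$ has sign $(-1)^l$. Hence $\sum_lw_l=1$ and
$$
\sum_l|w_l|=Q(-a)\le\mathsf T_L(1+8a)\le\cosh(4L\sqrt a)=\cosh\sqrt\epsilon\le1+\epsilon .
$$
Thus the positive and negative parts satisfy $\sum_lw_l^+\le3/2$ and $\sum_lw_l^-\le\epsilon/2$. Taking $P(t)=t^{j-1}$ gives
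$$
(-a)^j+\sum_l\frac{aw_l^+}{t_l}\,t_l^j=\sum_l\frac{aw_l^-}{t_l}\,t_l^j,\qquad1\le j\le L .
$$
Let $V$ have mass $1/3$ at $-a$ and mass $aw_l^+/(3t_l)$ at $t_l$. Let $U$ have mass $aw_l^-/(3t_l)$ at $t_l$. Since $t_l\ge a$, both totals are less than one, and we place the remaining mass at zero. The moments match, and $\mathbb EU=\frac a3\sum_lw_l^-\le a\epsilon/6$. $\square$

In particular, $\mathbb EV^2=\mathbb EU^2\le a\epsilon/6$. The hypotheses of the theorem imply $k\ge C_0L^2$ and $n\ge C_0$. We take $C_0$ sufficiently large.

**Step 1: Cheap arcs.** Let $\gamma=\gamma_{3k}/2$. Take a $\gamma$-rigid family of size $3k$, with slacks as in Lemma 2. Any $k$ of its indices form a family that is rigid with margin equal to their smallest off-diagonal slack. They therefore include $i\ne j$ with $s_{ij}\le\gamma_k$. Removing two indices at a time, we find $k$ vertex-disjoint arcs $(i_l,j_l)$ with $s_{i_lj_l}\le\gamma_k$.

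**Step 2: Priors.** Apply Lemma 5 with $\epsilon=\gamma/(100\gamma_k)$. Let $W_1,\dots,W_k$ be IID copies of $U$ under $H_0$ and of $V$ under $H_1$. Set
$$
\lambda=\frac{4n}k,\qquad h=\frac{L+\sqrt{\lambda L}}{200},\qquad\theta=\frac h{8n},\qquad\rho=\gamma k\theta a .
$$
Since $k\le nL$,
$$
k\theta a=\frac{\epsilon}{25600}\left(\frac k{nL}+2\sqrt{\frac k{nL^3}}\right)\le\frac14. \tag{EC.1}
$$
It suffices to show that $\mathrm{ME}_n\gtrsim\rho$. Define
$$
\tilde\mu=\sum_{l=1}^k\left[\Big(\frac1{2k}+\theta W_l\Big)\delta_{x_{i_l}}+\frac1{2k}\delta_{x_{j_l}}\right],\qquad
\tilde\nu=\sum_{l=1}^k\left[\frac1{2k}\delta_{y_{i_l}}+\Big(\frac1{2k}+\theta W_l\Big)\delta_{y_{j_l}}\right].
$$
By (EC.1), these are positive measures with common mass $Z=1+\theta\sum_lW_l\ge3/4$. Let $\mu=\tilde\mu/Z$ and $\nu=\tilde\nu/Z$.

**Step 3: The transport costs are separated.** Let $T_0\in[0,1]$ be the average diagonal cost over the $2k$ indices used, and let $\beta_l=\phi_{i_l}+\psi_{j_l}\in[-2,1]$. By (1),
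$$
Z\,T(\mu,\nu)=T_0+\theta\sum_l\beta_lW_l+S,\qquad S\triangleq S(\tilde\mu,\tilde\nu).
$$
Let $\bar w=\mathbb EU=\mathbb EV\ge0$ and $T_1=(T_0+\theta\bar w\sum_l\beta_l)/(1+k\theta\bar w)$. This number lies in $[-2,1]$ and is the same under both hypotheses. Then
$$
Z\,\big(T(\mu,\nu)-T_1\big)=S+R,\qquad R\triangleq\theta\sum_l(\beta_l-T_1)(W_l-\bar w).
$$
We bound each random quantity.

- Under both hypotheses, $\mathbb ER^2\le\frac32k\theta^2a\epsilon=24\rho^2L^2/(k\gamma^2)$. Hence $|R|\le\rho/40$ with probability $1-O(1/C_0)$.
- By (EC.1), $\mathbb EZ\le1+1/24$ and $\operatorname{Var}Z\le L^2/k$. Hence $Z\le5/4$ with probability $1-O(1/C_0)$.
- Under $H_0$, all $W_l\ge0$, so $Z\ge1$. Send mass $\theta W_l$ along each cheap arc and keep the rest on the diagonal. This gives $\mathbb ES\le\gamma_kk\theta a\epsilon/6=\rho/600$. Hence $S\le\rho/20$ with probability at least $29/30$.
- Under $H_1$, (1) gives $S\ge\gamma\theta a\,|\{l:W_l=-a\}|$. Hence $S\ge\rho/4$ with probability $1-O(1/C_0)$.

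For large $C_0$, it follows that
$$
\mathbb P_0\big(T(\mu,\nu)\le T_1+0.08\rho\big)\ge0.95,\qquad
\mathbb P_1\big(T(\mu,\nu)\ge T_1+0.18\rho\big)\ge0.95. \tag{EC.2}
$$

**Step 4: The data laws are close.** Consider independent Poisson counts at the support points, with intensities $4n\tilde\mu$ and $4n\tilde\nu$. For arc $l$, only two counts depend on $W_l$, and they have equal means. Their sum is sufficient and has law $\mathrm{Poi}(\lambda+hW_l)$.

Set $\lambda'=\lambda+h$. Let $\ell_u$ be the likelihood ratio of $\mathrm{Poi}(\lambda'+u)$ to $\mathrm{Poi}(\lambda')$. Under the latter law, $\mathbb E[\ell_u\ell_{u'}]=e^{uu'/\lambda'}$. The variables $U'=(U-1)/2$ and $V'=(V-1)/2$ lie in $[-1,0]$ and share their first $L$ moments. Also, $\kappa\triangleq4h^2/\lambda'\le L/25$, because $h^2\le2L(L+\lambda)/200^2$ and $\lambda'\ge(L+\lambda)/200$. Expanding the exponential, the squared $L^2(\mathrm{Poi}(\lambda'))$ distance between the two mixture likelihood ratios is
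$$
\sum_{j>L}\frac{\kappa^j}{j!}\big(\mathbb EU'^j-\mathbb EV'^j\big)^2\le\sum_{j>L}\Big(\frac e{25}\Big)^j\le9^{-L}.
$$
The arcs are independent under each prior. The total variation distance between the full data laws is thus at most $k3^{-L}\le L(2/3)^L$. This is at most $0.01$ for large $C_0$.

**Step 5: Testing.** Given $(W_l)_l$, each Poisson sample has mean size $4nZ\ge3n$. For large $C_0$, both sizes are at least $n$ with probability at least $0.99$. On this event, randomly ordering each sample and retaining $n$ points gives independent IID samples from $\mu$ and $\nu$.

Apply any estimator with worst-case error $\mathcal E$ to these samples, and choose $H_1$ if its output exceeds $T_1+0.13\rho$. By (EC.2) and Markov's inequality, the two error probabilities sum to at most $40\mathcal E/\rho+0.12$. By Step 4, they sum to at least $0.99$. Therefore $\mathcal E\ge\rho/50$. $\square$

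## EC.4. Proof of Lemma 4

We use the change of variables of Minty (1962), which McCann et al. (2012) applied to optimal plans. Let $\rho_j=(\gamma/(2d\Lambda))^{1/\alpha_j}\le1$. Since $\alpha_j\le2$,
$$
\Lambda|u|^{\alpha_j}\le\frac\gamma{2d}\Big(1+\frac{u^2}{\rho_j^2}\Big)\qquad\forall u\in\mathbb R .
$$
To each pair $(x,y)$ of a $\gamma$-rigid family in $B$, with its vector $g$, associate $\xi=(x_j/\rho_j)_j$ and $\zeta=(-\rho_jg_j/\gamma)_j$. For two distinct pairs, let $\Delta\xi$ and $\Delta\zeta$ be the differences of these vectors. Rigidity for their transposition, together with the hypothesis at both pairs, gives
$$
2\gamma\le\gamma\langle\Delta\zeta,\Delta\xi\rangle+\gamma+\gamma\|\Delta\xi\|_2^2 .
$$
Therefore
$$
1\le\langle\Delta\zeta+\Delta\xi,\Delta\xi\rangle\le\tfrac14\|\Delta\zeta+2\Delta\xi\|_2^2 .
$$
The points $\zeta+2\xi$ are thus $2$-separated. Since $\rho_j^2\le\gamma/(2d\Lambda)$, their $j$-th coordinates are at most $\Lambda\rho_j/\gamma+2/\rho_j\le3/\rho_j$ in absolute value. A volume comparison bounds their number by $C_d\prod_j\rho_j^{-1}$. $\square$

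## EC.5. Proof of Theorem 4

Normalization changes only constants, so we work with $c(x,y)=\|x-y\|_r^p$. Constants in this section depend on $d,p,r$.

**Upper bound.** Fix a dyadic $\ell\le1$ with $\ell^p\ge\gamma$. Consider pairs for which $v=x-y$ satisfies $\ell/2<\|v\|_\infty\le\ell$. Classify them by an index of a largest $|v_j|$, by a sign vector $\sigma\in\{\pm1\}^d$ of $v$, and by the grid cube of side $\ell/8$ containing $x$. There are $O(\ell^{-d})$ classes.

Fix a class, and assume the largest coordinate is the first. Translate its cube to the origin and dilate by $1/\ell$. The margin becomes $\gamma/\ell^p$, and $|v_1|=\|v\|_\infty\in(1/2,1]$. Any two pairs in the class satisfy $\|u\|_\infty\le1/8$, where $u=x'-x$.

Suppose first that $r<2$. For $j\ge2$, use
$$
|v_j+u_j|^r\le|v_j|^r+r\operatorname{sgn}(v_j)|v_j|^{r-1}u_j+C|u_j|^r .
$$
For $j=1$, the remainder improves to $Cu_1^2$, because $|v_1|>1/2$ and $|u_1|\le1/8$. Both $\|v\|_r^r$ and $\|v+u\|_r^r$ lie in a fixed compact subinterval of $(0,\infty)$. On this interval, $t\mapsto t^{p/r}$ is increasing and has bounded first and second derivatives. Hence
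$$
\|v+u\|_r^p\le\|v\|_r^p+\langle g,u\rangle+C\Big(u_1^2+\sum_{j\ge2}|u_j|^r\Big)
$$
for a bounded vector $g$ depending only on $v$.

If $r=\infty$, use the linear coordinates $u=t\sigma+z$ with $z_1=0$. Since $|t|\le1/8$, we have $\|v+t\sigma\|_\infty=\|v\|_\infty+t$. Hence
$$
\|v+u\|_\infty^p\le\|v\|_\infty^p+p\|v\|_\infty^{p-1}t+C\Big(t^2+\sum_{j\ge2}|z_j|\Big).
$$

In both cases, Lemma 4 applies with exponents $(2,\bar r,\dots,\bar r)$. Each class contributes $O((\ell^p/\gamma)^{D_0})$ pairs to a $\gamma$-rigid family.

The remaining pairs have $\|x-y\|_\infty\le\gamma^{1/p}$. Classify them by the grid cube of side $\gamma^{1/p}$ containing $x$. After dilation, the margin is one and the cost is $O(1)$-Lipschitz. By Lemma 4, each cube contributes $O(1)$ pairs. Subadditivity gives
$$
m(\gamma)\lesssim\gamma^{-d/p}+\gamma^{-D_0}\sum_{\substack{\ell\text{ dyadic}\\ \gamma^{1/p}\le\ell\le1}}\ell^{\,pD_0-d}.
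$$
This is $O(\gamma^{-D})$ if $pD_0\ne d$, and $O(\gamma^{-D}\log(2/\gamma))$ otherwise.

**Lower bound.** Taking $x_i=y_i$ on a grid of spacing $\gamma^{1/p}$ gives $m(\gamma)\gtrsim\gamma^{-d/p}$. This suffices when $p=1$, since $D_0<d$.

Let $p>1$. Set $w=e_1$ if $r<2$, and $w=(1,\dots,1)$ if $r=\infty$. For sufficiently small $t$ and $z\perp w$, there are constants $\kappa_1,\kappa_2>0$ such that
$$
\|(\tfrac12+t)w+z\|_r^p\ \ge\ (\tfrac12+t)^p+\kappa_1\|z\|_2^{\bar r}\ \ge\ 2^{-p}+p2^{1-p}t+\kappa_2\big(t^2+\|z\|_2^{\bar r}\big). \tag{EC.3}
$$
For $r<2$, the first inequality holds because the left side equals $((\frac12+t)^r+\|z\|_r^r)^{p/r}$. For $r=\infty$, the left side equals $(\frac12+t+\max_jz_j)^p$, and $\max_jz_j\ge\|z\|_\infty/d$ because $\sum_jz_j=0$. The second inequality is strong convexity of the $p$-th power near $1/2$.

In a small fixed neighborhood of $(3/4,\dots,3/4)$, place points $x_i$ on a grid with spacing $C\gamma^{1/2}$ along $w$ and spacing $C\gamma^{1/\bar r}$ in $w^\perp$. Set $y_i=x_i-w/2$. Write $x_i-x_j=tw+z$ and apply (EC.3). For large $C$ and $i\ne j$,
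$$
c(x_i,y_j)-c(x_i,y_i)\ge p2^{1-p}\frac{\langle x_i-x_j,w\rangle}{\|w\|_2^2}+\gamma .
$$
The linear terms cancel along every permutation, so this family is $\gamma$-rigid. Its size is of order $\gamma^{-1/2-(d-1)/\bar r}=\gamma^{-D_0}$. $\square$
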